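\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Which Value Wins?\\ Short Proofs for Correlation-Robust Unit-Demand Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller prices $n$ items for a unit-demand buyer, knowing only the marginal distribution of each value. For explicitly given finite marginals, Babaioff, Feldman, Gonczarowski, Lucier and Talgam-Cohen (EC 2020) proved that the worst correlation for given prices can be found in polynomial time, whereas the prices with the best worst-case revenue are NP-hard to approximate within $n^{1/2-\epsilon}$. We give short elementary proofs of both theorems in the same model. For the first, two evident necessary conditions turn out to characterize the distribution of the buyer's choice, and a greedy rule then yields the worst correlation and a formula for its revenue. For the second, a single joint distribution bounds the revenue of all pricings at once. The resulting reduction also improves the hardness factor to $n^{1-\epsilon}$, whose exponent is optimal.
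\end{abstract}

\section{Introduction}

A seller may know a good deal about the demand for each of her products and very little about how these demands are related. Carroll~\cite{Carroll} proposed to evaluate such a seller's mechanism by its revenue under the least favorable joint distribution with the known marginals. He showed that for an additive buyer it is optimal to sell each item separately.

For a unit-demand buyer, a cheap item can take sales away from an expensive one, and an adversarial correlation will exploit this. Babaioff et al.~\cite{BFGLT} established a computational contrast in this setting: evaluating a pricing is easy, but choosing one is hard. The purpose of this paper is to prove both halves of that contrast simply. We begin with evaluation (Theorems~1.1 and~3.5 of~\cite{BFGLT}).

\begin{theorem}[See Theorem~\ref{thm:adversary}]
Given finitely supported marginals as lists of values and probabilities, item prices, and a consistent tie-breaking rule, one can compute in polynomial time a joint distribution with these marginals that minimizes the expected revenue, together with that revenue.
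\end{theorem}

The idea is to decide first how often each value of each item should be the buyer's choice, and only afterwards build a correlation. A value cannot be chosen more often than it occurs, and the buyer cannot do worse than by always taking one fixed item. We show that there are no other constraints.

We then turn to the main negative result of Babaioff et al.\ (their Theorems~1.2 and~4.1), which gives hardness within $n^{1/2-\epsilon}$. Our proof gives a larger factor.

\begin{theorem}[See Theorem~\ref{thm:hardness}]
For every fixed $\epsilon\in(0,1)$ and every tie-breaking rule, it is NP-hard to find prices whose worst-case revenue is within a factor $O(n^{1-\epsilon})$ of that of the best prices. This holds for finitely supported marginals, each written in binary with $\mathrm{poly}(n)$ bits.
\end{theorem}

Here the idea is to write down a joint distribution first and hand the seller its marginals. This one distribution serves as the response to every pricing, so no correlation has to be constructed in the analysis. The only outside result used in the paper is the inapproximability of maximum independent set~\cite{Zuckerman}.

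We do not revisit the third result of~\cite{BFGLT}, on marginals with monotone hazard rate, whose proof is already short.

\subsection{Comparison with the Original Proofs}

The algorithm of~\cite{BFGLT} builds valuation profiles item by item and recouples earlier profiles between iterations. Its analysis needs an exchange procedure, called sift\&lift, to show that the sale probabilities of all sets of cheapest items can be maximized together. It is carried out for uniform distributions on multisets and then extended to general masses and general correlations. We treat the general case directly and never revise a decision. Simultaneous optimality follows by looking at a single round of the greedy rule.

From the reduction of~\cite{BFGLT} we keep the geometric scale of values and the proof that an independent set earns high revenue. The simplification is in the upper bound on revenue. Their construction damps some probabilities by $1/\sqrt n$. Their analysis then splits the items into three price classes, splits one class again by degree, designs a correlation for the given prices, and greedily extracts an independent set at a loss of $\sqrt n$. Finally, their reduction calls the best-response algorithm. We replace all of these steps by a graph power and one pigeonhole argument. In particular, our two proofs are independent of each other.

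\subsection{Other Related Work}

The ingredients of our reduction come from pricing under a \emph{known} distribution. Briest and Krysta~\cite{BK} reduced independent set to pricing for buyers who take the cheapest acceptable item, using geometrically scaled budgets. Chalermsook, Laekhanukit and Nanongkai~\cite{CLN1,CLN2} related such problems to semi-induced matchings, and bounded these matchings in graph products. The counting step in Lemma~\ref{lem:upper} is a direct version of their subadditivity idea~\cite{CLN1}. What we add is that their product can be combined with the robust lower bound of~\cite{BFGLT} in a single instance.\footnote{The $\tilde O(\sqrt n)$-approximation of~\cite{CLN2} is for consumers who are listed one by one. Our instances, like those of~\cite{BFGLT}, have exponentially small probabilities written in binary.}

Finding the worst correlation is a multimarginal optimal transport problem. For rational inputs, its tractability can also be derived from the framework of Altschuler and Boix-Adser\`a~\cite{AB}, at the cost of invoking the ellipsoid method. Lin, Sun and Wang~\cite[Appendix~A]{LSW} characterize the attainable laws of any order statistic with given marginals, using a linear program when the supports are finite. Lemma~\ref{lem:winner} concerns a special case of that question, the minimum of variables with disjoint supports. Its conditions are classical Fr\'echet-type bounds, and its proof is the usual quantile coupling applied to leftover mass. Our greedy rule is the familiar one for meeting cumulative demands from sources of limited capacity. No linear programming is needed.

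\section{Preliminaries}

\paragraph{Model.}
There are $n$ items, and the buyer's value $v_i\ge0$ for item $i$ has a finitely supported marginal distribution $F_i$, given as a list of values and probabilities. A joint distribution of $(v_1,\dots,v_n)$ is \emph{compatible} if it has these marginals. A \emph{pricing} is a vector $p\in[0,\infty]^n$. Buying nothing is represented by an extra item $0$ with $v_0=p_0=0$. The buyer selects an item that maximizes her utility $v_i-p_i$ and pays its price.

In Section~\ref{sec:adversary} we assume, as in~\cite{BFGLT}, that tie-breaking is \emph{consistent}: given the prices, ties at each utility level are resolved by a strict priority order on the items, which the algorithm can query. Section~\ref{sec:hardness} makes no assumption about ties.

\paragraph{The max-min pricing problem.}
Let $R(p,F)$ be the expected payment under pricing $p$ and joint distribution $F$, and put
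\[
R(p)=\inf_{F\text{ compatible}}R(p,F),\qquad R^*=\sup_p R(p).
\]
A compatible $F$ that attains $R(p)$ is a \emph{best response} of the Adversary. A pricing $p$ is a \emph{$\rho$-approximation} if $R(p)\ge R^*/\rho$.

\section{The Adversary's Best Response}
\label{sec:adversary}

Fix a pricing. An infinite price can be replaced by any number above all values of its item, so after renaming we may assume $0=p_0\le p_1\le\dots\le p_n<\infty$.

An \emph{atom} is a pair $a=(i,v)$, where $i\in\{0,\dots,n\}$ and $v$ is a possible value of item $i$. Its \emph{mass} is $f_a=\Pr[v_i=v]$ and its \emph{price} is $c_a=p_i$. Sort the atoms by decreasing utility $v-p_i$, breaking ties as the buyer does, and identify them with $1,\dots,N$ in this order. Let $A_i$ be the set of atoms of item $i$.

A compatible distribution is now a joint law of random variables $X_i\in A_i$, for $0\le i\le n$, with $\Pr[X_i=a]=f_a$ for $a\in A_i$. The buyer selects the \emph{winner} $W=\min_i X_i$ and pays $c_W$. Define
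\[
h_t=\max_{0\le i\le n}\ \sum_{a\in A_i,\ a\le t}f_a
\qquad\text{and}\qquad
T(z)=\max_{0\le t\le N}\Bigl(h_t-\sum_{a\le t,\ c_a\le z}f_a\Bigr),
\]
and note that $0=h_0\le h_1\le\dots\le h_N=1$.

\begin{theorem}
\label{thm:adversary}
For finitely supported marginals and consistent tie-breaking, there is a compatible distribution that minimizes $\Pr[c_W>z]$ for all $z\ge0$ simultaneously, the minimum being $T(z)$. It is a best response, and
\begin{equation}
\label{eq:formula}
R(p)=\sum_{i=1}^n(p_i-p_{i-1})\,T(p_{i-1}).
\end{equation}
This distribution and its revenue can be computed with $O(N^2)$ arithmetic operations and comparisons, and in polynomial time when the input is rational.
\end{theorem}

\subsection{The Possible Distributions of the Winner}

Call a probability vector $w=(w_1,\dots,w_N)$ \emph{feasible} if
\begin{equation}
\label{eq:feasible}
w_a\le f_a\quad\text{for all }a,
\qquad\text{and}\qquad
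w_1+\dots+w_t\ge h_t\quad\text{for all }t.
\end{equation}

\begin{lemma}
\label{lem:winner}
A probability vector $w$ is the law of $W$ under some compatible distribution if and only if it is feasible.
\end{lemma}

\begin{proof}
The conditions are necessary, since $W=a\in A_i$ implies $X_i=a$, and $X_i\le t$ implies $W\le t$.

Conversely, let $w$ be feasible. Put $s_t=w_1+\dots+w_t$, with $s_0=0$, and partition $[0,1)$ into the intervals $J_a=[s_{a-1},s_a)$. For each item $i$ separately, define $X_i\colon[0,1)\to A_i$ in two steps.
\begin{enumerate}
\item For every $a\in A_i$, set $X_i=a$ on $J_a$.
\item Fill the rest of $[0,1)$ from left to right with the atoms of $A_i$ in increasing order, giving atom $a$ total length $f_a-w_a\ge0$.
\end{enumerate}
The masses in $A_i$ sum to $1$, so this fills $[0,1)$ exactly. Evaluating all the $X_i$ at one uniformly random point gives a compatible distribution.

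Fix $i$ and $t$. Step~1 places atoms $a\le t$ only inside $[0,s_t)$. By~\eqref{eq:feasible}, the length that it leaves free in $[0,s_t)$ is
\[
s_t-\sum_{a\in A_i,\ a\le t}w_a\ \ge\ \sum_{a\in A_i,\ a\le t}(f_a-w_a).
\]
Hence Step~2 also places atoms $a\le t$ only inside $[0,s_t)$. It follows that on $J_{t+1}$ every $X_i$ is at least $t+1$. One of them equals $t+1$ there, by Step~1. So $W=a$ on $J_a$ for every $a$, and $W$ has law $w$.
\end{proof}

\subsection{The Greedy Algorithm and Its Optimality}

Start with $w=0$, and perform the following for rounds $t=1,\dots,N$.
\begin{quote}
While $\sum_b w_b<h_t$, choose a lowest-priced atom $a\le t$ with $w_a<f_a$, and raise $w_a$ until either $w_a=f_a$ or $\sum_b w_b=h_t$.
\end{quote}
A suitable atom always exists, because $h_t\le f_1+\dots+f_t$. At the end of round $t$ the total weight is exactly $h_t$, and all of it lies on atoms $1,\dots,t$. Weights never decrease and $h_N=1$, so the output is feasible.

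\begin{lemma}
\label{lem:greedy}
For every $z\ge0$, every feasible $w$ satisfies $\sum_{a:\,c_a>z}w_a\ge T(z)$, and the greedy output satisfies this with equality.
\end{lemma}

\begin{proof}
Call an atom \emph{cheap} if $c_a\le z$, and \emph{expensive} otherwise. For each $t$, a feasible vector puts weight at least $h_t$ on atoms $1,\dots,t$, and at most $f_a$ on each cheap atom $a$. Its weight on expensive atoms is therefore at least
\begin{equation}
\label{eq:deficit}
h_t-\sum_{a\le t,\ c_a\le z}f_a.
\end{equation}
This proves the inequality.

If the algorithm never raises an expensive atom, its output meets~\eqref{eq:deficit} for $t=0$. Otherwise, let $t$ be the last round in which it raises one. By the greedy choice, every cheap atom $a\le t$ then has $w_a=f_a$. So at the end of round $t$ the weight on expensive atoms is exactly~\eqref{eq:deficit}, and it does not change afterwards.
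\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adversary}]
Apply the construction of Lemma~\ref{lem:winner} to the greedy output. By the two lemmas, the resulting distribution has $\Pr[c_W>z]=T(z)$ for all $z\ge0$, and every compatible distribution has $\Pr[c_W>z]\ge T(z)$. The revenue of any compatible distribution is $\sum_{i=1}^n(p_i-p_{i-1})\Pr[c_W>p_{i-1}]$. So ours is a best response, and~\eqref{eq:formula} holds.

Each greedy step exhausts an atom or ends a round, so there are at most $2N$ steps. The profile $(X_0,\dots,X_n)$ changes only where some $J_a$ begins or where Step~2 begins a new atom. Thus the output is a list of at most $2N$ profiles with their probabilities, and since $n<N$, the whole computation takes $O(N^2)$ operations. Finally, if the masses have a common denominator $d$, then all weights and breakpoints are multiples of $1/d$ in $[0,1]$, so their bit lengths are polynomial in the input size.
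\end{proof}

The last observation also recovers the perfect couplings of~\cite{BFGLT}: if each marginal is uniform on a multiset of $d$ values, then our best response is uniform on a multiset of $d$ profiles.

\section{Hardness of Approximation}
\label{sec:hardness}

\begin{theorem}
\label{thm:hardness}
For every fixed $\epsilon\in(0,1)$ and every tie-breaking rule, it is NP-hard to compute an $O(n^{1-\epsilon})$-approximation for the max-min pricing problem, even when each marginal is a list of at most $n+1$ values and probabilities of $O(n\log n)$ bits each.
\end{theorem}

We use the following theorem of Zuckerman~\cite{Zuckerman}, stated there for cliques: for every fixed $\delta>0$, it is NP-hard to approximate maximum independent set in $m$-vertex graphs within a factor $m^{1-\delta}$.

\subsection{Construction and Proof Outline}

Fix an integer $k\ge1$. Given a graph $G=(V,E)$ on $m\ge2$ vertices, let $n=m^k$ and $B=2n+1$. The items are the $k$-tuples of vertices, numbered $1,\dots,n$ arbitrarily, and $i[r]$ denotes the $r$th coordinate of item $i$. Items $i$ and $j$ \emph{conflict} if $\{i[r],j[r]\}\in E$ for some $r$. (This is adjacency in the $k$th disjunctive power of $G$.) Let $C_j$ consist of $j$ and all items that conflict with $j$.

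Define a joint distribution $D$ as follows.
\begin{quote}
For $j=1,\dots,n$, with probability $B^{-j}$ the buyer has \emph{type $j$}: she values the items of $C_j$ at $B^j$ and all other items at $0$. With the remaining probability, all values are $0$.
\end{quote}
The pricing instance consists of the marginals of $D$. Thus $F_i$ gives probability $B^{-j}$ to the value $B^j$ for each $j$ with $i\in C_j$, and gives the rest to $0$. The instance has the size claimed in the theorem and can be built in polynomial time.

Under $D$, each type contributes at most $1$ to the revenue. We will see that the profitable types $j$ that buy their own item $j$ have no conflicts among them, and that there are at most $km$ other profitable types. For large $k$, this error is a small power of $n$.

\subsection{Proof}

The lower bound on $R^*$ follows the argument of~\cite[Lemma~4.2]{BFGLT}.

\begin{lemma}
\label{lem:lower}
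If $I$ is an independent set of $G$, then $R^*\ge|I|^k/4$.
\end{lemma}

\begin{proof}
Price each item $j\in I^k$ at $B^j/2$, and all other items at $\infty$. Fix any compatible distribution and any $j\in I^k$. By a union bound, the probability that some value exceeds $B^j$ is at most
\[
n\sum_{\ell>j}B^{-\ell}\le\frac{n}{B-1}\,B^{-j}=\frac{B^{-j}}2.
\]
So with probability at least $B^{-j}/2$, we have $v_j=B^j$ and no value is larger. No two items of $I^k$ conflict, so no other offered item lies in $C_j$, and none of them can have value $B^j$. On this event their values are therefore at most $B^{j-1}$, which is less than the utility $B^j/2$ of item $j$. Hence $j$ is sold, and each item of $I^k$ earns at least $1/4$ in expectation.
\end{proof}

\begin{lemma}
\label{lem:upper}
Given any pricing $p$, one can find in polynomial time a nonempty independent set $I$ of $G$ with $R(p,D)\le|I|^k+km+1$.
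\end{lemma}

\begin{proof}
Let $b_j$ be a cheapest item of $C_j$. Type $j$ pays either $0$ or $p_{b_j}$, and never more than $B^j$. Let
\[
P=\{\,j : B^{j-1}<p_{b_j}\le B^j\,\}
\]
be the set of \emph{profitable} types. A type in $P$ contributes at most $1$ to the expected revenue, and any other type contributes at most $1/B$. So $R(p,D)\le|P|+1$. If $j<\ell$ both lie in $P$, then $p_{b_j}\le B^j\le B^{\ell-1}<p_{b_\ell}$. Since $b_\ell$ is cheapest in $C_\ell$, we get
\begin{equation}
\label{eq:key}
b_j\notin C_\ell\qquad\text{for all }j<\ell\text{ in }P.
\end{equation}

Let $S=\{j\in P: b_j=j\}$. By~\eqref{eq:key}, no two items of $S$ conflict, so each projection $\{j[r]:j\in S\}$ is independent in $G$. Let $I$ be the largest of these $k$ projections, or a single vertex if $S$ is empty. As $S$ is contained in the product of its projections, $|S|\le|I|^k$.

Each $j\in P\setminus S$ conflicts with $b_j$ in some coordinate $r$. Choose such an $r$ and give $j$ the label $(r,j[r])$. If $j<\ell$ had the same label, then $b_j$ would also conflict with $\ell$ in coordinate $r$, contrary to~\eqref{eq:key}. There are $km$ labels, so $|P\setminus S|\le km$.
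\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Take $k=\lceil2/\epsilon\rceil$, and let $\alpha$ be the maximum size of an independent set of $G$. Given a $\rho$-approximation $p$ for the instance above, with $\rho=O(n^{1-\epsilon})$, compute $I$ as in Lemma~\ref{lem:upper}. Since $D$ is compatible, the two lemmas give
\[
\frac{\alpha^k}{4}\ \le\ R^*\ \le\ \rho\,R(p)\ \le\ \rho\,R(p,D)\ \le\ \rho\,(km+2)\,|I|^k.
\]
Taking $k$th roots and using $n=m^k$, we obtain
\[
\alpha/|I|=O\bigl(m^{1-\epsilon+1/k}\bigr)=O\bigl(m^{1-\epsilon/2}\bigr).
\]
This is at most $m^{1-\epsilon/3}$ once $m$ exceeds a constant, and smaller graphs can be solved exactly. By Zuckerman's theorem, finding such a set $I$ is NP-hard.
\end{proof}

\paragraph{Tightness of the exponent.}
Let $M$ be the maximum of $v\cdot\Pr[v_i\ge v]$ over all items $i$ and all values $v$ in the support of $F_i$. No item can earn more than $M$, so $R^*\le nM$ (compare the appendix of~\cite{BFGLT}). Offering only a maximizing item, at half of the maximizing value, earns at least $M/2$ under every correlation and every tie-breaking rule. A $2n$-approximation can thus be found in polynomial time.

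\end{document}
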